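# A Multiplier Proof of Convergence for the Feasible Cone Algorithm under Non-Degenerate Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** García-Palomares, García-Urrea and Rodríguez-Hernández proposed a non-monotone derivative-free algorithm that searches along the columns of a pivot tableau. Their main theorem assumes non-degenerate linear constraints and strict differentiability at the limit. It states that a limit of unsuccessful iterates with vanishing step sizes is stationary. We give a short, self-contained proof that constructs neither feasible directions nor generators of a cone. A small downhill step can be rejected only for crossing a bound, and identifying that bound gives the Karush–Kuhn–Tucker conditions directly. We also show that their companion theorem on penalized nonlinear constraints is false as stated. We prove a substitute under dense search directions and a different constraint qualification.

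**Keywords** Derivative-free optimization · Linear constraints · Lagrange multipliers · Non-monotone search · Exact penalty

## 1 Introduction

We study the feasible cone algorithm of [4] for the problem

$$
\text{(ECP)}\qquad \min_{x\in\mathcal E} f(x),\qquad 
\mathcal E=\{x\in\mathbb R^n:\ s_j\le a_j^Tx\le t_j,\ \ j=1,\dots,n+m\}.
$$

Here $a_1,\dots,a_n$ are the coordinate vectors and $-\infty\le s_j\le t_j\le+\infty$, so equalities and free variables are allowed. A point $\bar x\in\mathcal E$ is *stationary* if

$$
\nabla f(\bar x)^T(y-\bar x)\ge0\qquad\text{for all } y\in\mathcal E. \tag{1}
$$

Equivalently, $\nabla f(\bar x)^Td\ge0$ on the cone of feasible directions $\mathcal C(\bar x)=\{\alpha(y-\bar x):\alpha\ge0,\ y\in\mathcal E\}$.

At iteration $i$ the algorithm holds a point $x^i\in\mathcal E$, a step size $\tau_i>0$, a reference value $\varphi_i\ge f(x^i)$ and a finite set $Q_i$ of directions. A forcing function $\sigma(\tau)=o(\tau)$ sets the required decrease. As in [4], an unsuccessful iterate is called a DQMP. This means that

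$$
\text{for every } d\in Q_i:\qquad x^i+\tau_id\notin\mathcal E\quad\text{or}\quad f(x^i+\tau_id)>\varphi_i-\sigma(\tau_i). \tag{2}
$$

The main result of [4], its Theorem 1, says that limits of DQMPs with $\tau_i\to0$ are stationary, under the assumptions listed in Section 2.2.

The usual route to such a result uses the second alternative in (2). It requires three geometric steps:

1. select the search directions that are feasible at or near the limit;
2. show that they remain feasible from the moving points $x^i$, with the steps $\tau_i$;
3. show that they generate the whole feasible cone.

In [4] the first step occupies Lemmas 1–2 and Remarks 2–4, and the other two are asserted without separate proof. The general theories use cones of nearly active constraints [7, 9]. Their quantitative forms also project the gradient onto these cones and bound its angle with a generator [5, 6], as does a recent analysis of box constraints [2]. Roberts and Royer [11] instead represent every small feasible displacement by search directions with bounded nonnegative coefficients. These works treat other algorithms, and several obtain rates or allow degeneracy, which the theorem of [4] does not.

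Our proof uses the first alternative in (2) and needs none of the three steps. We expand the gradient in the normals of the independent variables. Each nonzero coefficient singles out a downhill trial point, which must be infeasible. Only one bound can be responsible, so that bound is attained in the limit. This is complementary slackness, and (1) follows by summation.

The sign test we reach is that of Wolfe's reduced gradient method [12] and Zangwill's convex simplex method [13]. The closest derivative-free precedents we know are the coordinatewise analysis on boxes of Lucidi and Sciandrone [8] and May's use of directions dual to constraint normals [10]. From [4] we keep the passage to a constant tableau, the use of non-degeneracy, and the limit of a difference quotient. Our contribution is to finish the proof from these alone.

Section 2.1 fixes the directions, and Section 2.2 proves the main theorem. Section 2.3, which that proof does not use, examines nonlinear constraints. Section 3 closes the paper.

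## 2 Algorithmic description

### 2.1 Easy constraints

For $x\in\mathbb R^n$ write $x_j=a_j^Tx$, $j=1,\dots,n+m$, and call these numbers the *variables*. On $\mathcal E$ let

$$
\delta_j(x)=\min(x_j-s_j,\ t_j-x_j).
$$

This is a continuous function with values in $[0,+\infty]$. Variable $j$ is *active* at $x$ if $\delta_j(x)=0$.

A *basis* is a set $I$ of $n$ indices such that $\{a_j\}_{j\in I}$ is a basis of $\mathbb R^n$. Its variables are *independent*, and the others are *dependent*. For $j\in I$, let $u^j\in\mathbb R^n$ be the displacement that raises variable $j$ by one and fixes the other independent variables:

$$
a_j^Tu^j=1,\qquad a_k^Tu^j=0\quad(k\in I,\ k\ne j).
$$

The resulting changes in the dependent variables form a column of the pivot tableau. Rules (8) and (9) of [4] choose a basis $I_i$, with its vectors $u^j$, and a set $Q_i$ such that

$$
\max_{j\in I_i}\delta_j(x^i)\le\min_{k\notin I_i}\delta_k(x^i),
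\qquad Q_i\supseteq\{\pm u^j:j\in I_i\}. \tag{3}
$$

Like [4], we consider runs in which this choice is made at every iteration. Remark 2 treats the case in which no such basis exists.

### 2.2 Basic algorithm

Start with $x^0\in\mathcal E$, $\tau_0>0$ and $\varphi_0\ge f(x^0)$. At iteration $i$, choose $Q_i$ by (3), together with $\mu_i\in[0.4,0.8]$, $\gamma_i\in[1,1.5]$ and $\beta_i\in[0,0.7]$.

- If (2) holds, keep $x^i$ and $\varphi_i$, and set $\tau_{i+1}=\mu_i\tau_i$.
- Otherwise *move* to any $x^{i+1}\in\mathcal E$ with $f(x^{i+1})\le\varphi_i-\sigma(\tau_i)$, and set
$$
\varphi_{i+1}=(1-\beta_i)f(x^{i+1})+\beta_i\varphi_i,\qquad \tau_{i+1}=\gamma_i\tau_i .
$$

A move averages $f(x^{i+1})$ with a larger number, so $\varphi_i\ge f(x^i)$ for all $i$.

The assumptions of [4] are the following.

- **A0.** The problem is feasible, and derivatives are unavailable to the algorithm.
- **A1.** At most $n$ variables are active at any point of $\mathcal E$.
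- **A2.** The iterates stay in a compact set.
- **A3.** $f$ is bounded below on $\mathcal E$ and strictly differentiable at each limit point $\bar x$ of the iterates. That is, $f(z)-f(x)=\nabla f(\bar x)^T(z-x)+o(\|z-x\|)$ as $x,z\to\bar x$.
- **A4.** $\sigma$ is positive and nondecreasing on $(0,\infty)$, and $\sigma(\tau)/\tau\to0$ as $\tau\downarrow0$.

**Theorem 1** *Assume A0–A4. Let $\{x^i\}_{i\in K}$ be DQMPs of the basic algorithm with $x^i\to\bar x$ and $\tau_i\to0$ along $K$. Then there are a basis $I$ and multipliers $\lambda_j$ such that*

$$
\nabla f(\bar x)=\sum_{j\in I}\lambda_ja_j,\qquad
\lambda_j>0\Rightarrow\bar x_j=s_j,\qquad
\lambda_j<0\Rightarrow\bar x_j=t_j. \tag{4}
$$

*In particular, $\nabla f(\bar x)^Td\ge0$ for every $d\in\mathcal C(\bar x)$.*

**Proof** There are finitely many bases, so we may thin out $K$ until $I_i=I$ is constant. The inequality in (3) then passes to the limit $\bar x\in\mathcal E$. If a dependent variable were active at $\bar x$, all $n$ independent ones would be active too, contrary to A1. Hence

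$$
s_k<\bar x_k<t_k\qquad(k\notin I). \tag{5}
$$

Expand $\nabla f(\bar x)=\sum_{j\in I}\lambda_ja_j$. Suppose $\lambda_j>0$, and consider the trial points $z^i=x^i-\tau_iu^j$. By A3 and A4,

$$
\frac{f(z^i)-\varphi_i+\sigma(\tau_i)}{\tau_i}\ \le\
\frac{f(z^i)-f(x^i)+\sigma(\tau_i)}{\tau_i}\ \longrightarrow\ -\lambda_j<0. \tag{6}
$$

So (2) forces $z^i\notin\mathcal E$ for large $i\in K$. Since $z^i\to\bar x$, (5) shows that for large $i$ the violated bound does not belong to a dependent variable. The only independent variable that changed is the $j$-th, and it decreased. Therefore

$$
x^i_j-\tau_i<s_j\le x^i_j,
$$

and in the limit $\bar x_j=s_j$. If $\lambda_j<0$, the points $x^i+\tau_iu^j$ give $\bar x_j=t_j$ in the same way. This proves (4). For $y\in\mathcal E$, every term of

$$
\nabla f(\bar x)^T(y-\bar x)=\sum_{j\in I}\lambda_j(y_j-\bar x_j)
$$

is now nonnegative. □

**Corollary 1** *If in addition $f$ is pseudoconvex, then $\bar x$ solves ECP.*

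**Proof** By the definition of pseudoconvexity, (1) implies $f(y)\ge f(\bar x)$ for all $y\in\mathcal E$. □

Theorem 1 takes the sequence $K$ as given, as the original does. For completeness we show that one exists, by the standard sufficient decrease argument also used in [4].

**Lemma 1** *Under A2–A4, the basic algorithm generates a convergent sequence of DQMPs whose step sizes tend to zero.*

**Proof** Suppose $\tau_i\ge\varepsilon>0$ at every DQMP. The step size shrinks only at DQMPs, so $\tau_i\ge\tau_*=\min(\tau_0,0.4\varepsilon)$ for all $i$. Each move then lowers $\varphi_i$ by at least $0.3\,\sigma(\tau_*)$. Since $\varphi_i\ge\inf_{\mathcal E}f$, there are only finitely many moves. But then $\tau_i\to0$, a contradiction. Thus DQMPs occur with arbitrarily small step sizes, and A2 supplies a convergent subsequence. □

**Remark 1** The proof of Theorem 1 uses A1 and differentiability only at $\bar x$. It uses the update rules only through $x^i\in\mathcal E$ and $\varphi_i\ge f(x^i)$, so it also covers restarts that preserve these two properties. If $f$ is defined only on $\mathcal E$, apply (6) to those $i$ with $z^i\in\mathcal E$. It shows that there are only finitely many.

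**Remark 2** A basis satisfying (3) need not exist, because the $n$ variables nearest their bounds may have linearly dependent normals. One can always scan the variables by increasing $\delta_j(x^i)$ and keep each normal that is independent of those already kept. Theorem 1 holds for this rule if A1 is replaced by linear independence of the normals active at $\bar x$.

Indeed, once $I$ is constant, the expansion of a dependent normal $a_k$ in the basis involves only indices $j$ with $\delta_j(x^i)\le\delta_k(x^i)$. If $k$ were active at $\bar x$, all these $j$ would be active too, contradicting independence. This gives (5), and the rest of the proof is unchanged.

### 2.3 Hard constraints

To impose further constraints $g_j(x)\le0$, $j=1,\dots,r$, the algorithm is applied in [4] to

$$
F=f+\rho c,\qquad c=\sum_{j=1}^r g_j^+,\qquad v^+=\max(v,0).
$$

The constraint qualification used there, called CQLS, is the following. Whenever $x\in\mathcal E$ and $c(x)>0$, some $d\in\mathcal C(x)$ satisfies $\nabla g_j(x)^Td<0$ for all $j$ with $g_j(x)>0$.

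Under CQLS and for large $\rho$, Corollary 2 and Theorem 2 of [4] claim, respectively, that limits of DQMPs with $\tau_i\to0$ are feasible and stationary for the constrained problem. Both claims fail. The first example below is an instance of the familiar stalling of coordinate search at a kink [5].

**Example 1 (non-stationary limit)** Let $\mathcal E=[-1,1]^2$, $f=x_1+2x_2$ and $g_1=-x_1-x_2$. CQLS holds with $d=-x$. Take $x^0=0$, $\varphi_0=0$, $\tau_0\le1$ and the four coordinate directions prescribed by (3).

At step size $\tau$, the trial values of $F$ are $\tau$, $2\tau$, $(\rho-1)\tau$ and $(\rho-2)\tau$. For every $\rho\ge2$, all iterates are therefore DQMPs at the origin, and $\tau_i\to0$. Yet $(1,-1)$ is a feasible descent direction for the constrained problem.

**Example 2 (infeasible limit)** Let $\mathcal E=[0,1]^2$, $f=0$, $g_1=1-x_1$ and $g_2=2x_1x_2$. The only feasible point is $(1,0)$. For $M>0$, the direction $d=(1-x_1,-Mx_2)\in\mathcal C(x)$ gives

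$$
\nabla g_1^Td=-g_1,\qquad \nabla g_2^Td=2x_2(1-x_1)-Mg_2 .
$$

Taking $M$ large verifies CQLS at each point. However, $c=1+x_1(2x_2-1)\ge1$ on the part of $\mathcal E$ where $x_2\ge\frac12$. Take $x^0=(0,1)$, $\varphi_0=\rho$ and $\tau_0\le\frac12$. For every $\rho>0$ and any search directions of norm at most one, all iterates are DQMPs at this infeasible point.

A valid statement needs more directions, and a qualification that accounts for constraints with $g_j(x)=0$. The one below follows ideas of [1, 3]. Put

$$
c'(x;d)=\sum_{g_j(x)>0}\nabla g_j(x)^Td+\sum_{g_j(x)=0}\big(\nabla g_j(x)^Td\big)^+ .
$$

**Theorem 2** *Assume A4, and let $f$ and the $g_j$ be strictly differentiable on $\mathcal E$, with $\|\nabla f\|\le L$. Let $\{x^i\}_{i\in K}$ be DQMPs for $F$ with $x^i\to\bar x$ and $\tau_i\to0$. Let $R$ be the set of limits, along subsequences of $K$, of directions $d^i\in Q_i$ with $x^i+\tau_id^i\in\mathcal E$. Suppose that:*

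*(a) the closure of $\{\alpha d:\alpha\ge0,\ d\in R\}$ contains $\mathcal C(\bar x)$;*

*(b) for some $\eta>0$, each $x\in\mathcal E$ with $c(x)>0$ has a unit vector $d\in\mathcal C(x)$ with $c'(x;d)\le-\eta$.*

*If $\rho>L/\eta$, then $c(\bar x)=0$. Moreover, $\nabla f(\bar x)^Td\ge0$ for every $d\in\mathcal C(\bar x)$ such that $\nabla g_j(\bar x)^Td\le0$ whenever $g_j(\bar x)=0$.*

**Proof** Let $d^i\to d\in R$ as in the statement. If $g_j(\bar x)\ne0$, then $g_j$ has constant sign near $\bar x$. If $g_j(\bar x)=0$, use $v^+-w^+\le(v-w)^+$. Strict differentiability then gives

$$
\limsup_i\frac{c(x^i+\tau_id^i)-c(x^i)}{\tau_i}\le c'(\bar x;d).
$$

By (2), $F(x^i+\tau_id^i)-F(x^i)>-\sigma(\tau_i)$. Dividing by $\tau_i$ and passing to the limit yields

$$
\nabla f(\bar x)^Td+\rho\,c'(\bar x;d)\ge0. \tag{7}
$$

The left side is continuous and positively homogeneous in $d$, so (a) extends (7) to all of $\mathcal C(\bar x)$. If $c(\bar x)>0$, then (b) gives $0\le L-\rho\eta$, a contradiction. Hence $c(\bar x)=0$. For the directions in the conclusion we have $c'(\bar x;d)=0$, and (7) finishes the proof. □

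## 3 Final remarks

The main theorem of [4] has been proved under its original hypotheses and for the whole feasible cone. The proof uses one expansion in a basis and one difference quotient. It produces the multipliers without Farkas' lemma, and equalities and infinite bounds need no separate treatment.

Non-degeneracy enters only through (5), which prevents a dependent variable from blocking a small step. For penalized nonlinear constraints, a step can also be rejected because of a kink of the penalty. The examples of Section 2.3 show that the hypotheses of [4] do not exclude this, so our Theorem 2 is a substitute for the companion theorem of [4] and not a proof of it.

## References

1. Audet, C., Dennis, J.E.: Mesh adaptive direct search algorithms for constrained optimization. SIAM J. Optim. 17, 188–217 (2006)
2. Brilli, A., Cristofari, A., Liuzzi, G., Lucidi, S.: Complexity results and active-set identification of a derivative-free method for bound-constrained problems. J. Optim. Theory Appl. 209, 3 (2026)
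3. Fasano, G., Liuzzi, G., Lucidi, S., Rinaldi, F.: A linesearch-based derivative-free approach for nonsmooth constrained optimization. SIAM J. Optim. 24, 959–992 (2014)
4. García-Palomares, U.M., García-Urrea, I.J., Rodríguez-Hernández, P.S.: Feasible cone algorithm for solving linearly and nonlinearly constrained problems with derivative free optimization and strategies for dealing with multimodal functions. Manuscript
5. Kolda, T.G., Lewis, R.M., Torczon, V.: Optimization by direct search: new perspectives on some classical and modern methods. SIAM Rev. 45, 385–482 (2003)
6. Kolda, T.G., Lewis, R.M., Torczon, V.: Stationarity results for generating set search for linearly constrained optimization. SIAM J. Optim. 17, 943–968 (2006)
7. Lewis, R.M., Torczon, V.: Pattern search methods for linearly constrained minimization. SIAM J. Optim. 10, 917–941 (2000)
8. Lucidi, S., Sciandrone, M.: A derivative-free algorithm for bound constrained optimization. Comput. Optim. Appl. 21, 119–142 (2002)
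9. Lucidi, S., Sciandrone, M., Tseng, P.: Objective-derivative-free methods for constrained optimization. Math. Program. 92, 37–59 (2002)
10. May, J.H.: Solving nonlinear programs without using analytic derivatives. Oper. Res. 27, 457–484 (1979)
11. Roberts, L., Royer, C.W.: Polling set construction and worst-case complexity for direct search under polyhedral convex constraints. Preprint, Optimization Online (May 2026)
12. Wolfe, P.: Methods of nonlinear programming. In: Graves, R.L., Wolfe, P. (eds.) Recent Advances in Mathematical Programming, pp. 67–86. McGraw-Hill (1963)
13. Zangwill, W.I.: The convex simplex method. Management Sci. 14, 221–238 (1967)
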